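\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\title{Minimal Isometric Eigenmaps for All Spherical Space Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

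\begin{abstract}
\noindent In this article, we prove that every spherical space form $S^n/K$ admits a minimal isometric embedding into a round sphere.
We start from the kernel obtained by summing over $K$-orbits, which resembles the averaging in the group-invariant diffusion maps of Hoyos and Kileel.
We show that, in every sufficiently high eigenspace, a linear change of coordinates removes exactly the distortion caused by the nontrivial terms of this sum.
In addition, the inner products of the derivatives of the embedding can be made to agree with those of the standard minimal immersion of $S^n$ up to any prescribed order.
This extends a 1992 theorem of DeTurck and Ziller from homogeneous space forms to all spherical space forms, which is the case they left open.
\end{abstract}

\section{Introduction}
Spectral embedding methods such as diffusion maps \cite{CL} represent a compact Riemannian manifold $(\cM,g)$ by a map $\Phi=(\varphi_1,\dots,\varphi_N)$ whose coordinates are eigenfunctions of the Laplace-Beltrami operator. When many eigenspaces are combined with heat kernel weights, the map is almost isometric \cite{BBG}. It is much more restrictive to ask that all coordinates have the same eigenvalue and that
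\begin{equation}\label{eq:iso}
\sum_{i=1}^N d\varphi_i\otimes d\varphi_i=g
\end{equation}
hold exactly. By a theorem of Takahashi \cite{Tak}, such maps are precisely the minimal isometric immersions of $\cM$ into round spheres. On $S^n$, a rescaled orthonormal basis of the spherical harmonics of degree $k$ solves \eqref{eq:iso}. Do Carmo and Wallach \cite{DW} showed that for $n\ge3$ and $k\ge4$ this standard immersion belongs to a convex family of inequivalent solutions.

Some of these solutions are invariant under a finite group $K$ acting freely, and so descend to the spherical space form $S^n/K$. DeTurck and Ziller \cite{DZ} proved that every \emph{homogeneous} spherical space form has a minimal isometric embedding into a sphere, and they raised the inhomogeneous case. Their embeddings are orbits of a transitive group, so that \eqref{eq:iso} needs to be checked at one point only. Homogeneous space forms are rare \cite{Wolf}. For example, the lens space $L(p,q)$ is homogeneous only if $q\equiv\pm1 \pmod p$. For inhomogeneous space forms, Escher \cite{Es} found obstructions in low degree: $L(5,2)$ has no minimal isometric immersion of degree less than $28$, and $L(8,3)$ has none of degree less than $20$. See \cite{EW,Toth,Wein} for further work on the families of solutions. We know of no existence theorem that covers all inhomogeneous space forms.\footnote{We were not able to consult the thesis \cite{Wein}.} Does every spherical space form occur as a minimal submanifold of a sphere?

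This paper shows that it does, and that the obstructions disappear in all large degrees. Like Hoyos and Kileel \cite{HK}, whose work builds on \cite{LS}, we average a kernel over the orbits of the group. In Section \ref{sec:eigenmap} we average the kernel of the spherical harmonics and reduce \eqref{eq:iso} to the statement that certain $K$-averaged operators are never positive semidefinite unless they vanish. The main result is Theorem \ref{thm:main}. Then in Section \ref{sec:indef} we prove that statement, which is Theorem \ref{thm:indef}, by showing that the different terms of the orbit sum are asymptotically orthogonal away from the great circles fixed by elements of $K$. The description of eigenmaps by positive matrices comes from \cite{DW}, and the separation argument is familiar from extremal eigenvalue problems \cite{EI}. We also use Toeplitz quantization \cite{BMS}, defect measures in the style of \cite{Ge,Tar}, an operator version of John's equations \cite{John}, and the ellipticity of the X-ray transform with incomplete data \cite{SU}.

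\section{Setting}
Let $\cM=S^n/K$, where $K\subseteq\operatorname{O}(n+1)$ is a finite group acting freely on the unit sphere. If $n=1$ or $n$ is even, then $\cM$ is a circle, a sphere or a real projective space, for which minimal isometric embeddings are classical. So we assume that $n\ge3$ is odd. Then $K$ lies in $G=\operatorname{SO}(n+1)$. Put $K_0=K\cap\{\pm\Id\}$ and $K^*=K\setminus K_0$. Since the action is free, \emph{no element of $K^*$ has a real eigenvalue}.

Let $V_k$ be the space of complex spherical harmonics of degree $k\ge1$, with eigenvalue $\mu_k=k(k+n-1)$. We call $k$ \emph{admissible} if $K_0$ acts trivially on $V_k$, that is, if $k$ is even or $-\Id\notin K$. We equip $\cH_k=\operatorname{End}(V_k)$ with the Hilbert-Schmidt inner product and with the action of $G$ by conjugation. A \emph{type} is an isomorphism class of irreducible representations of $G$, labeled by its highest weight $(j_1,j_2,\dots)$. We fix an even integer $\sigma\ge2$; for \eqref{eq:iso} alone, $\sigma=2$ suffices. Invariant measures have mass one, and ``bounded'' always means bounded uniformly in $k$.

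\section{The $K$-invariant eigenmap and its metric}\label{sec:eigenmap}
Averaging over orbits gives the orthogonal projection
\[ P=\frac1{|K|}\sum_{\kappa\in K}\kappa\in\cH_k \]
onto the eigenspace $V_k^K$ of $\cM$. Its integral kernel is a positive multiple of
\[ W(x,y)=\sum_{\kappa\in K}z_k(\dist(x,\kappa y)), \]
where $z_k$ is the zonal harmonic with $z_k(0)=1$. The terms with $\kappa\in K_0$ reproduce the standard immersion. The terms with $\kappa\in K^*$ distort its metric, and we will compensate for them by changing the basis of $V_k^K$.

Let $\cN_k\subseteq\cH_k$ be the sum of the isotypic components whose type is nontrivial and occurs in the space of tensor fields of order at most $\sigma$ on $S^n$. By Frobenius reciprocity and the branching rule from $\operatorname{SO}(n+1)$ to $\operatorname{SO}(n)$, these types satisfy $|j_2|\le\sigma$. The space $\cN_k$ consists of traceless operators, and it is closed under adjoints and under complex conjugation.

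\begin{lemma}\label{lem:dual}
Suppose that $V_k^K\ne0$, and that every Hermitian $Q\in\cN_k$ which commutes with $K$ and satisfies $PQ\ge0$ has $PQ=0$. Then $V_k^K$ has a real basis $\Phi=(\varphi_1,\dots,\varphi_N)$ such that the tensors $\langle\nabla^p\Phi,\nabla^q\Phi\rangle$ with $p+q\le\sigma$ equal those of the standard immersion of degree $k$.
\end{lemma}
\begin{proof}
Averaging $Q\in\cN_k$ over conjugation by $K$ keeps it in $\cN_k$, leaves $PQP$ unchanged, and makes $PQP=PQ$. So the real subspace $\{PQP: Q=Q^*\in\cN_k\}$ misses the compact convex set of positive semidefinite operators of trace one on $V_k^K$. Separating them gives a positive definite operator $\Gamma$ on $V_k^K$ whose extension by zero is orthogonal to $\cN_k$. We may replace $\Gamma$ by $\Gamma+\overline\Gamma$ and scale it so that $\tr\Gamma=\dim V_k$. Then $\Gamma=\sum_i\varphi_i\varphi_i^*$ for a real basis of $V_k^K$.

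The linear map $\varphi\psi^*\mapsto\nabla^p\varphi\otimes\nabla^q\overline\psi$ from $\cH_k$ to tensor fields is $G$-equivariant. It annihilates $\Gamma-\Id$, because none of the types present in $\Gamma-\Id$ occurs in the target. The image of $\Id$ is the tensor given by an orthonormal basis of $V_k$. Rescaling both bases by the same factor finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
There is $k_0=k_0(K,\sigma)$ such that, for every admissible $k\ge k_0$, the eigenspace $V_k^K$ has a real basis $\Phi=(\varphi_1,\dots,\varphi_N)$ with the following properties.
\begin{enumerate}
\item[(a)] The map $\Phi$ is a minimal isometric immersion of $\cM$ into the sphere of radius $\sqrt{n/\mu_k}$ in $\R^N$.
\item[(b)] For $p+q\le\sigma$, the tensor $\langle\nabla^p\Phi,\nabla^q\Phi\rangle$ equals that of the standard immersion of degree $k$.
\item[(c)] If $-\Id\in K$ or $k$ is odd, then $\Phi$ is an embedding.
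\end{enumerate}
In particular, every spherical space form admits a minimal isometric embedding into a round sphere.
\end{theorem}
\begin{proof}
We use three classical properties of zonal harmonics \cite[Sections 7.32 and 8.1]{Sz}. First, $z_k(\pi-\theta)=(-1)^kz_k(\theta)$. Second, $z_k(\theta_k)\to0$ if $k\sin\theta_k\to\infty$. Third, if $k\theta_k\to t$, then $z_k(\theta_k)\to\int_{S^{n-1}}\cos(t\xi_1)\,d\xi$, which is less than $1$ for $t>0$.

For $\kappa\in K^*$, the point $\kappa x$ stays a fixed distance away from $\pm x$. Hence $W(x,x)\to|K_0|$ uniformly along admissible degrees, and $V_k^K\neq0$ for large $k$. By Theorem \ref{thm:indef} below, Lemma \ref{lem:dual} applies for large $k$, which gives (b). The cases $p=q=0$ and $p=q=1$ give $|\Phi|^2=n/\mu_k$ and Equation \eqref{eq:iso}. The mean curvature vector in $\R^N$ is proportional to $\Delta\Phi$, hence to $\Phi$, so (a) holds.

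Suppose that (c) fails for infinitely many $k$, so that $\Phi(x_k)=\Phi(y_k)$ for points in different $K$-orbits. As $W(x_k,\cdot)$ is a linear combination of the $\varphi_i$, we get $W(x_k,y_k)=W(x_k,x_k)\to|K_0|$. At most one coset $\kappa K_0$ moves $y_k$ into a small fixed neighborhood of $\{\pm x_k\}$. After changing $y_k$ within its orbit, we therefore have $z_k(\dist(x_k,y_k))\to1$. Along a subsequence, either $k\dist(x_k,y_k)\to0$, or $k$ is even and $k\dist(x_k,-y_k)\to0$. In the second case $-\Id\in K$, and we replace $y_k$ by $-y_k$.

Along a great circle, $\Phi$ is a trigonometric polynomial of degree at most $k$ with $|\Phi'|=1$. Bernstein's inequality gives $|\Phi''|\le k$. With $\theta=\dist(x_k,y_k)>0$, we obtain $|\Phi(x_k)-\Phi(y_k)|\ge\theta-k\theta^2/2>0$ for large $k$, a contradiction.
\end{proof}

The parity conditions cannot be dropped. If $k$ is not admissible then $V_k^K=0$, and if $k$ is even then $\Phi(-x)=\Phi(x)$.

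\section{Indefiniteness of the $K$-averaged operators}\label{sec:indef}
Identify the Lie algebra of $G$ with $\Lambda^2\R^{n+1}$, and fix an orthonormal basis $(X_r)$ of it. Let $\cC$ be the manifold of bivectors $c=x\wedge y$ with $x,y$ orthonormal. These are the oriented great circles, and we write $[c]=\spn(x,y)$. Two circles $a,b$ meet if and only if $a\wedge b=0$. We let $K$ act on $\cC\times\cC$ \emph{through the first factor}, and we define
\begin{gather*}
\Sigma=\{(a,b):a\wedge b=0\},\qquad \Delta^\pm=\{(c,\pm c):c\in\cC\},\\
\cL_\kappa=\{c: c\wedge\kappa c=0\},\qquad \cL=\bigcup_{\kappa\in K^*}\cL_\kappa .
\end{gather*}
The set $\cL$ is invariant under $K$ and under $c\mapsto-c$. An element of $K$ never reverses a circle, since it would fix a point of that circle. Thus
\begin{equation}\label{eq:norev}
\kappa\Delta^-\cap\Delta^+=\emptyset\qquad\text{for all }\kappa\in K.
\end{equation}

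Let $\widehat X$ be $1/(ik)$ times the action of the bivector $X$ on $V_k$. These operators are Hermitian and bounded, and their commutators are $O(1/k)$. For $\omega\in\Lambda^4\R^{n+1}$ put $\omega_{rs}=\langle\omega,X_r\wedge X_s\rangle$, which is symmetric in $r$ and $s$. The usual identities for angular momentum operators read
\begin{equation}\label{eq:casimir}
\sum_r\widehat X_r^2=1+\frac{n-1}{k},\qquad \sum_{r,s}\omega_{rs}\widehat X_r\widehat X_s=0.
\end{equation}
For $c\in\cC$, the eigenvalues of $\widehat c$ are $1-l/k$ with $0\le l\le2k$, and the largest is simple. Let $\beta_c$ be a unit eigenvector for it. For continuous $f$ on $\cC$, define
\[ T_f=\dim V_k\int_\cC f(c)\,\beta_c\beta_c^*\,dc .\]
Then $T_1=\Id$ by Schur's lemma, and $T_f\ge0$ if $f\ge0$. On $\cH_k$ we have the self-adjoint operators
\[ A_XQ=\widehat XQ,\qquad B_XQ=Q\widehat X,\qquad D_X=k(A_X-B_X),\qquad J_\omega=\sum_{r,s}\omega_{rs}D_rD_s,\]
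where a subscript $r$ stands for $X_r$. The $D_X$ generate the action of $G$. The \emph{symbol} of a noncommutative polynomial in the $A_X$ and $B_X$ is the function on $\cC\times\cC$ obtained by substituting $\langle X,a\rangle$ for $A_X$ and $\langle X,b\rangle$ for $B_X$.

\begin{lemma}\label{lem:coherent}
(a) For every noncommutative polynomial $f$, we have $\|f(\widehat X)-T_f\|_{\mathrm{op}}\to0$, where $T_f$ is formed from the function that $f$ defines on $\cC$.

(b) Let $p$ be a self-adjoint polynomial in the $A_X$ and $B_X$, and let $\delta>0$. If $Q$ is a sum of eigenvectors of $p$ whose eigenvalues differ from the symbol $p(a,b)$ by at least $\delta$, then $|\langle Q\beta_b,\beta_a\rangle|=O(k^{-q})\|Q\|$ for every $q$, uniformly in $(a,b)$.
\end{lemma}
\begin{proof}
(a) The isometry $U\colon V_k\to L^2(\cC;V_k)$ given by $U\varphi(c)=\sqrt{\dim V_k}\,\beta_c\beta_c^*\varphi$ satisfies $T_f=U^*fU$. Write $c_r=\langle X_r,c\rangle$. From $\widehat c\beta_c=\beta_c$ we get $\sum_rT_{c_r}\widehat X_r=\Id$, and then Equation \eqref{eq:casimir} gives
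\[ \sum_r\|(c_rU-U\widehat X_r)\varphi\|^2=\frac{n-1}{k}\|\varphi\|^2. \]
Hence $fU-Uf(\widehat X)\to0$, and we apply $U^*$.

(b) Each $\widehat X$ maps the sum of the top $l$ eigenspaces of $\widehat c$ into the sum of the top $l+1$. On the former,
\[ \sum_r(\widehat X_r-c_r)^2=2+\frac{n-1}k-2\widehat c\le\frac{n+2l}{k}. \]
So a word of length $q$ in the $\widehat X_r-c_r$ sends $\beta_c$ to a vector of norm $O(k^{-q/2})$. Expanding $p$ around $(a,b)$ gives $\|(p-p(a,b))^{2q}\beta_a\beta_b^*\|=O(k^{-q})$. Now write $Q=(p-p(a,b))^{2q}\widetilde Q$ with $\|\widetilde Q\|\le\delta^{-2q}\|Q\|$, and take the inner product with $\beta_a\beta_b^*$.
\end{proof}

Let $\Lambda$ act by $1+j_1$ on the component of $\cH_k$ of type $(j_1,j_2,\dots)$. It commutes with the $D_X$, and $1\le\Lambda\le2k+1$.

\begin{lemma}\label{lem:bounds}
The operators $D_X\Lambda^{-1}$, $[\Lambda,A_X]$ and $[\Lambda,B_X]$ are bounded, and $\sum_rD_r^2\ge(\Lambda-1)^2$. The operator $J_\omega\Lambda^{-1}$ preserves $\cN_k$ and is bounded on it. Moreover, for $Q\in\cN_k$ we have $|\langle Q\beta_b,\beta_a\rangle|=O(k^{-q})\|Q\|$ for every $q$, uniformly for $(a,b)$ in compact sets disjoint from $\Sigma$.
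\end{lemma}
\begin{proof}
The Casimir eigenvalue of a type lies between $j_1^2$ and a constant times $(1+j_1)^2$, which gives the claims about $D_X$. Tensoring with the adjoint representation changes $j_1$ by at most $1$. Hence so do $A_X$ and $B_X$, and their commutators with $\Lambda$ are bounded.

On tensor fields over $S^n$, the element of the enveloping algebra that defines $J_\omega$ acts as a differential operator. Its second-order symbol is $\langle\omega,(x\wedge\xi)\wedge(x\wedge\xi)\rangle=0$, so it has order at most one. The Lie derivatives along the $X_r$, together with the $L^2$ norm, control the $H^1$ norm. Therefore $J_\omega$ has norm $O(1+j_1)$ on each type occurring in $\cN_k$.

Finally, sum $(k^{-2}J_\omega)^2$ over an orthonormal basis of $\omega$'s. The result is a polynomial in the $A_X$ and $B_X$ with symbol $4|a\wedge b|^2$, which preserves $\cN_k$ and has norm $O(k^{-2})$ there. The last claim follows from Lemma \ref{lem:coherent}(b).
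\end{proof}

It is convenient to take limits along a nonprincipal ultrafilter on the admissible degrees. Let $\cH$ be the corresponding ultraproduct of the $\cH_k$, that is, the Hilbert space of bounded sequences modulo those whose norms tend to zero. Let $\cN\subseteq\cH$ be the ultraproduct of the $\cN_k$. Bounded sequences of operators act on $\cH$, compatibly with the continuous functional calculus.

On $\cH$ the operators $A_X$ and $B_X$ all commute. By Lemma \ref{lem:coherent}(a) and polynomial approximation, their joint spectral measure $E$ lives on $\cC\times\cC$, and left and right multiplication by $T_f$ act as $f(a)$ and $f(b)$. We say that $Q\in\cH$ is \emph{carried by} a Borel set $Y$ if $E(Y)Q=Q$. Vectors carried by disjoint sets are orthogonal. Left multiplication by $\kappa\in K$ satisfies $\kappa E(Y)=E(\kappa Y)\kappa$.

\begin{theorem}\label{thm:indef}
For all sufficiently large admissible $k$, if a Hermitian $Q\in\cN_k$ commutes with $K$ and $PQ\ge0$, then $PQ=0$.
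\end{theorem}
\begin{proof}
If $K^*$ is empty, then $P=\Id$ and the claim follows from $\tr Q=0$. Otherwise, suppose that it fails for infinitely many $k$, and take an ultrafilter on those degrees. The proof has five steps. A difficulty is that $PQ$ could be far smaller than $Q$, because of cancellation near circles fixed by elements of $K^*$. The first two steps split off that part of $Q$. The next two use positivity, and the last one expands the orbit sum.

\step{1} For $\kappa\in K^*$ and $0<\theta<\pi$, let $F$ be the set of $c\in\cC$ such that $\kappa$ acts on $[c]$ as a rotation by $\pm\theta$. We consider the finitely many nonempty sets of this form. On $\ker(\kappa+\kappa^{-1}-2\cos\theta)$ we can write $\kappa=\cos\theta+\mathbf{i}\sin\theta$ for a complex structure $\mathbf i$, and $F$ consists of the unit bivectors $\pm x\wedge\mathbf ix$. So the span $\mathfrak u_F$ of $F$ is a unitary Lie subalgebra, and $\mathfrak u_F\cap\cC=F$. For $\lambda\in K$, define
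\[ Z=Z(F,\lambda)=\{(\lambda c,-c):c\in F\},\qquad C_Z=\sum_X(A_{\lambda X}-B_X)^2, \]
where $X$ runs over an orthonormal basis of $\mathfrak u_F$. Let $\cZ$ be the finite family of these sets. The set $Z$ determines $F$ and the restriction of $\lambda$ to $\mathfrak u_F$, so it determines $C_Z$. The symbol $c_Z$ of $C_Z$ is the squared length of the projection of $\lambda^{-1}a-b$ to $\mathfrak u_F$. Hence $c_Z\le4$, with equality exactly on $Z$.

Call $Z$ \emph{straight} if $Z\subseteq\Delta^-$, that is, if $Z=Z(F,\Id)$. In this case $k^2C_Z$ is the Casimir operator of $\mathfrak u_F$ on $\cH_k$. In general, $C_Z$ is the conjugate of $C_{Z(F,\Id)}$ by left multiplication by $\lambda$. If $Z'\subseteq Z(F,\lambda)$, then $Z'=Z(F',\lambda)$ with $\mathfrak u_{F'}\subseteq\mathfrak u_F$. Therefore
\begin{equation}\label{eq:commute}
[C_Z,C_{Z'}]=0\qquad\text{whenever }Z'\subseteq Z.
\end{equation}

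We claim that each point $(\lambda c,-c)$ of a member of $\cZ$ lies in a smallest member, which is straight if the point is in $\Delta^-$. Indeed, the stabilizer $K_c$ acts faithfully by rotations on $[c]$, so it is cyclic, with a generator in $K^*$. Let $F_c$ be the set defined by this generator that contains $c$. Then $K_c$ fixes $F_c$ pointwise, and $F_c$ lies in every $F$ containing $c$. So $Z(F_c,\lambda)$ is the required member.

We now choose a number $\varepsilon_F>0$ for each $F$, in an order compatible with inclusion. Write $\varepsilon_Z=\varepsilon_F$ for $Z=Z(F,\lambda)$, and put
\[ O_Z=\{c_Z>4-\varepsilon_Z\},\qquad Y_Z=\{c_Z\ge4-\varepsilon_Z\}\setminus\bigcup_{Z'\subsetneq Z}O_{Z'} .\]
With $\eta=1/(2|K||\cZ|)$, we require the following.
\begin{enumerate}
\item[(i)] We have $c_Z<4-\varepsilon_Z$ on $\Delta^+$.
\item[(ii)] The set $Y_Z$ misses every $Z'\in\cZ$ that does not contain $Z$.
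\item[(iii)] If neither of $Z,Z'$ contains the other, then $Y_Z\cap Y_{Z'}=\emptyset$.
\item[(iv)] If $Z$ is not straight, then $\|E(Y_Z)Q\|\le\eta\|Q\|$ for all $Q\in\cN$.
\end{enumerate}
Each condition holds once $\varepsilon_F$ is small enough. For (i), this follows from Equation \eqref{eq:norev}. As $\varepsilon_F\to0$, the compact sets $Y_Z$ decrease to $Z^\circ=Z\setminus\bigcup_{Z'\subsetneq Z}O_{Z'}$, and $Z$ is the smallest member through each point of $Z^\circ$. This gives (ii), and it gives (iii) when $Z$ and $Z'$ come from the same $F$. If $Z'$ was treated earlier, then $Y_{Z'}\cap Z=\emptyset$ by (ii), which again gives (iii). If $Z$ is not straight, then $\lambda\in K^*$ and $Z^\circ$ is a compact subset of $\lambda\Sigma\setminus\Delta^-$. So (iv) follows from Lemma \ref{lem:spread} below.

\step{2} Let $\cR_Z\subseteq\cH_k$ be the sum of the eigenspaces of $C_Z$ with eigenvalue at least $4-\varepsilon_Z$. Then $\lambda\cR_Z=\cR_{\lambda Z}$ for $\lambda\in K$. Put
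\[ \cE_Z=\cR_Z\cap\Big(\sum_{Z'\subsetneq Z}\cR_{Z'}\Big)^\perp. \]
By Equation \eqref{eq:commute}, the orthogonal projection onto $\cR_Z$ preserves the sum in parentheses. So $\cR_Z\subseteq\cE_Z+\sum_{Z'\subsetneq Z}\cR_{Z'}$, and by induction $\sum_Z\cR_Z=\sum_Z\cE_Z$.

A bounded sequence in $\cE_Z$ defines a vector carried by $Y_Z$. Such vectors for different $Z$ are orthogonal: by definition when the sets are nested, and by (iii) otherwise. Thus the angles between the spaces $\cE_Z$ tend to $\pi/2$. In particular, a bounded sequence in $\sum_Z\cR_Z$ is, along the ultrafilter, a sum of bounded sequences in the $\cE_Z$.

Now take a counterexample $Q$ for each $k$, and put $Q'=PQ\ne0$. Write $Q=Q_1+Q_2$, where $Q_2$ is the orthogonal projection of $Q$ onto the sum of the $\cR_Z$ with $Z$ straight. The orthogonal projection onto $\cN_k$ commutes with $G$, so it preserves each of these spaces. It follows that $Q_1\in\cN_k$. We scale $Q$ so that
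\begin{equation}\label{eq:normal}
\|Q'\|+\|Q_1\|=1.
\end{equation}
No bound on $Q_2$ is needed. The operator $PQ_2=Q'-PQ_1$ lies in $\sum_Z\cR_Z$ and has norm at most $1$. Therefore
\begin{equation}\label{eq:split}
Q'=\frac1{|K|}\sum_{\kappa\in K}\kappa Q_1+\sum_{Z\in\cZ}e_Z,\qquad e_Z\in\cE_Z,\qquad\lim\|e_Z\|\le1.
\end{equation}
We use the same letters for the resulting vectors of $\cH$.

\step{3} We show that $Q'$ is carried by $\cL\times\cC$. Given $c_0\notin\cL$, Lemma \ref{lem:weight} below provides a smooth $w\ge0$ on $\cC$ which is positive at $c_0$, vanishes near $\cL$, and is orthogonal to all nontrivial types with $|j_2|\le\sigma$. Substitute Equation \eqref{eq:split} into
\[ \tr(Q'T_w)=\dim V_k\int_\cC w(c)\langle Q'\beta_c,\beta_c\rangle\,dc .\]
The terms with $\kappa\in K_0$ vanish, because the function $c\mapsto\langle Q_1\beta_c,\beta_c\rangle$ contains only types of $\cN_k$. For $\kappa\in K^*$ we have $|\langle\kappa Q_1\beta_c,\beta_c\rangle|=|\langle Q_1\beta_c,\beta_{\kappa^{-1}c}\rangle|$, and $(\kappa^{-1}c,c)\notin\Sigma$ on $\supp w$. These integrands are $O(k^{-q})$ for every $q$, by Lemma \ref{lem:bounds}. The same is true of $\langle e_Z\beta_c,\beta_c\rangle$, by (i) and Lemma \ref{lem:coherent}(b). As $\dim V_k$ grows polynomially, $\tr(Q'T_w)\to0$.

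Since $0\le Q'\le\Id$, we get
\[ 0\le\langle T_wQ',Q'\rangle=\tr(T_wQ'^2)\le\tr(T_wQ')\to0. \]
So $E(\{w>0\}\times\cC)Q'=0$. Countably many of the sets $\{w>0\}$ cover $\cC\setminus\cL$, which proves the claim.

\step{4} We show that $Q'=0$ in $\cH$. Let $\Omega$ be the complement of the union of all the sets $Y_Z$ and $\kappa\Delta^-$. By (i) and Equation \eqref{eq:norev}, it is an open neighborhood of $\Delta^+$. Put $\Omega'=\Omega\cap(\cL\times\cC)$. Step 3 and Equation \eqref{eq:split} give
\[ E(\Omega)Q'=E(\Omega')Q'=\frac1{|K|}\sum_{\kappa\in K}\kappa E(\kappa^{-1}\Omega')Q_1=0. \]
The last equality holds by Lemma \ref{lem:spread}, since $\kappa^{-1}\Omega'\subseteq(\cL\times\cC)\setminus\Delta^-$.

Choose a finite continuous partition of unity $(f_i)$ on $\cC$ with $\supp f_i\times\supp f_i\subseteq\Omega$. Then
\[ \|Q'^{1/2}T_{f_i}Q'^{1/2}\|^2=\tr(T_{f_i}Q'T_{f_i}Q')\to\int f_i(a)f_i(b)\,d\langle E Q',Q'\rangle=0. \]
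The operators $Q'^{1/2}T_{f_i}Q'^{1/2}$ add up to $Q'$, so $\|Q'\|\to0$.

\step{5} By Equation \eqref{eq:normal}, we now have $\|Q_1\|=1$ in $\cH$. For straight $Z$, the vector $Q_1$ is orthogonal to $\cR_Z$, so $E(O_Z)Q_1=0$. Fix $\kappa\in K^*$. Together with Lemma \ref{lem:spread}, this shows that $Q_1$ is carried by
\[ Y=\big(\Sigma\setminus(\kappa\Sigma\cup\kappa^{-1}\Sigma)\big)\cup\{(c,-c):\kappa c\ne c\}. \]
A point of $Y\cap\kappa Y$ lies in $\Sigma\cap\kappa\Sigma$, so both it and its image under $\kappa^{-1}$ belong to the second set in this union. This is impossible. Hence $\langle\kappa Q_1,Q_1\rangle=0$.

Finally, take the inner product of Equation \eqref{eq:split} with $Q_1$. The straight $Z$ contribute nothing, and each of the others contributes at most $\eta$ in absolute value, by (iv). We obtain
\[ 0=|\langle Q',Q_1\rangle|\ge\frac{|K_0|}{|K|}-|\cZ|\eta>0, \]
which is the desired contradiction.
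\end{proof}

It remains to prove the two lemmas used above. Both depend on a fact of linear algebra, Lemma \ref{lem:leaf}, which we leave to the end.

\begin{lemma}\label{lem:spread}
Let $\mathcal B=(\cL\times\cC)\cup\bigcup_{\kappa\in K^*}\kappa\Sigma$. Every $Q\in\cN$ is carried by $\Sigma$ and satisfies $E(\mathcal B\setminus\Delta^-)Q=0$. Moreover, for every $\eta>0$, each compact set $Y\subseteq\mathcal B\setminus\Delta^-$ has a neighborhood $Y'$ such that $\|E(Y')Q\|\le\eta\|Q\|$ for all $Q\in\cN$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:bounds}, $k^{-2}J_\omega$ vanishes on $\cN$. Its symbol is $-2\langle\omega,a\wedge b\rangle$, so $Q$ is carried by $\Sigma$.

The last assertion follows from the second. To see this, take continuous functions $f_i$ that equal $1$ near $Y$ and decrease to the indicator function of $Y$. If each $f_i$ had norm greater than $\eta$ on $\cN$, a diagonal choice of representatives would give a unit vector $Q\in\cN$ with $\|f_iQ\|\ge\eta$ for all $i$. Then $E(Y)Q\ne0$.

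For the second assertion, note that $\Lambda^{-1}$ acts on $\cH$ as a self-adjoint operator preserving $\cN$. By the spectral theorem and density, it is enough to treat vectors represented by sequences with bounded $j_1$, and vectors in the kernel of $\Lambda^{-1}$.

\step{1} Suppose that $j_1$ is bounded. A type occurs in $\operatorname{End}(V_k)$ at most as many times as its dimension. So the representatives of $Q$ lie in $G$-invariant subspaces of dimension at most some $d$. If $(Q_i)$ is an orthonormal basis of such a subspace, the Cauchy-Schwarz inequality and Schur's lemma give
\[ QQ^*\le\|Q\|^2\sum_iQ_iQ_i^*\le\frac{d\|Q\|^2}{\dim V_k}\,\Id. \]
Hence $\langle T_fQ,Q\rangle\le d\|Q\|^2\int f$ for $f\ge0$. By Lemma \ref{lem:leaf}, each $\cL_\kappa$ with $\kappa\in K^*$ is a proper analytic subset of $\cC$, so $\cL$ has measure zero. Thus $E(\cL\times\cC)Q=0$. Also $Q$ is carried by $\Delta^+$, because $(A_X-B_X)Q=k^{-1}D_XQ\to0$. Since $\mathcal B\cap\Delta^+\subseteq\cL\times\cC$, we conclude that $E(\mathcal B)Q=0$.

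\step{2} Suppose from now on that $\Lambda^{-1}Q=0$ and $\|Q\|=1$. Put $M_X=D_X\Lambda^{-1}$. We have
\[ [D_X,A_{X'}]=-iA_{[X,X']},\qquad[\Lambda^{-1},A_X]=-\Lambda^{-1}[\Lambda,A_X]\Lambda^{-1}, \]
and likewise with $B$ or $D$ in place of $A$. By Lemma \ref{lem:bounds}, the operators $A_X$, $B_X$ and $M_X$ therefore preserve $\ker\Lambda^{-1}\subseteq\cH$ and commute there. Let $\nu$ be their joint spectral measure for the vector $Q$. It is a compactly supported probability measure on triples of bivectors $(a,b,m)$, and its marginal in $(a,b)$ is $\|E(\cdot)Q\|^2$. On its support,
\begin{equation}\label{eq:support}
|m|\ge1,\qquad m\wedge m=0,\qquad a-b\in\R m,\qquad\langle a+b,m\rangle=0,\qquad(a+b)\wedge m=0.
\end{equation}
The first two relations follow from Lemma \ref{lem:bounds}. The third follows from
\[ (A_r-B_r)M_s-(A_s-B_s)M_r=k^{-1}[D_r,D_s]\Lambda^{-1}=O(1/k). \]
For the last two, let $q_{rs}$ be $\delta_{rs}$ or $\omega_{rs}$. Equation \eqref{eq:casimir} gives the exact identity $\sum q_{rs}(A_r+B_r)(A_s-B_s)=0$, which we multiply on the right by $k\Lambda^{-1}$.

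Consider a point of the support with $a\ne-b$. By Equation \eqref{eq:support}, $a\wedge b=0$, and so $a+b$ and $m$ are nonzero orthogonal decomposable bivectors whose planes meet. Hence there are orthonormal vectors $x,z,u$ and real numbers $s>0$ and $t$ such that
\begin{equation}\label{eq:leaf}
m=|m|\,x\wedge z,\qquad a=x\wedge(su+tz),\qquad b=x\wedge(su-tz).
\end{equation}

\step{3} Put $\omega(m)=\sum\omega_{rs}m_sX_r$, and define
\[ \partial_\omega f(a,b,m)=\frac{d}{d\tau}\Big|_{\tau=0}f\big(e^{\tau\omega(m)}a,\,e^{\tau\omega(m)}b,\,m\big). \]
We claim that there is a constant $C_\omega$ such that, for all smooth real $f$,
\begin{equation}\label{eq:transport}
\Big|\int\partial_\omega f\,d\nu\Big|\le C_\omega\|f\|_{L^2(\nu)}.
\end{equation}
By approximation in $C^1$, we may take $f$ to be a polynomial. Represent it by a sum $\widehat f$ of products $p(A,B)\rho(M)$, and let $\Theta=J_\omega\Lambda^{-1}$. Since $\Theta Q$ is bounded, the limit of
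\[ \langle[\Theta,\widehat f]Q,Q\rangle=\langle\widehat fQ,\Theta Q\rangle-\langle\Theta Q,\widehat f^*Q\rangle \]
is at most a constant times $\|f\|_{L^2(\nu)}$ in absolute value.

We now compute this limit. The operators $M_X$ preserve $\cN_k$, and $[\Theta,M_X]$ has the form $iJ_{\omega'}\Lambda^{-2}$. So $[\Theta,\rho]Q\to0$. Next,
\[ [\Theta,p]=2\sum\omega_{rs}[D_r,p]M_s+\sum\omega_{rs}[D_r,[D_s,p]]\Lambda^{-1}-\Theta[\Lambda,p]\Lambda^{-1}. \]
Apply this to $\rho Q$ and pair with $Q$. The last two terms tend to zero, because $\Lambda^{-1}\rho Q\to0$ and $\Theta Q$ is bounded. The symbol of $[D_r,p]$ is $i$ times the derivative of $p(a,b)$ along the rotation $X_r$. So the limit is $2i\int\partial_\omega f\,d\nu$, and \eqref{eq:transport} follows.

Apply \eqref{eq:transport} to $\varepsilon\arctan(f/\varepsilon)\,\partial_\omega f$ and let $\varepsilon\to0$. This yields $\int_{\{f=0\}}(\partial_\omega f)^2d\nu=0$. Iterating over a basis of $\omega$'s, we find that all the derivatives $\partial_{\omega_1}\c\cdots\partial_{\omega_q}f$ vanish at $\nu$-almost every zero of $f$.

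At a point of the form \eqref{eq:leaf}, the bivectors $\omega(m)$ range over $\Lambda^2\{x,z\}^\perp$. They generate the rotations of the unit vector $u$ in $\{x,z\}^\perp$, whose orbit is a connected sphere. By analyticity, for almost every zero with $a\neq-b$ of a polynomial $f$, the polynomial vanishes on this whole orbit. For $\kappa\in K^*$, Lemma \ref{lem:leaf} shows that neither $|\kappa a\wedge a|^2$ nor $|\kappa^{-1}a\wedge b|^2$ vanishes on any such orbit. Therefore $\nu$ gives no mass to $\mathcal B\setminus\Delta^-$.
\end{proof}

\begin{lemma}\label{lem:weight}
For each $c_0\in\cC\setminus\cL$, there is a smooth function $w\ge0$ on $\cC$ such that $w(c_0)>0$, $w$ vanishes near $\cL$, and $w$ is orthogonal to every nontrivial type in $L^2(\cC)$ with $|j_2|\le\sigma$.
\end{lemma}
\begin{proof}
We work with even functions, $w(-c)=w(c)$. For a symmetric $\sigma$-tensor field $h$ on $\R P^n$, let $Ih(c)$ be the mean of $h(\dot c,\dots,\dot c)$ along $c$. The adjoint of this X-ray transform is
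\[ I^*w(y)=\int_{\xi\perp y,\ |\xi|=1}w(y\wedge\xi)\,\xi^{\otimes\sigma}\,d\xi. \]
It suffices to arrange that $I^*(w-1)=0$. Indeed, the even part of $L^2(\cC)$ contains each type $(j_1,j_2,0,\dots,0)$ with $j_1,j_2$ even exactly once, and no others \cite{Str}. Let $e_1,e_2\in\mathbb C^{n+1}$ be the first two weight vectors, and extend the inner product bilinearly. For even $0\le j_2\le\sigma$, the tensor
\[ \langle e_1,y\rangle^{j_1-j_2}\langle e_1\wedge e_2,y\wedge\xi\rangle^{j_2}|\xi|^{\sigma-j_2} \]
is sent by $I$ to a positive multiple of $(\langle e_1,y\rangle^2+\langle e_1,\xi\rangle^2)^{(j_1-j_2)/2}\langle e_1\wedge e_2,y\wedge\xi\rangle^{j_2}$. This is a nonzero highest weight vector of the given type. Negative $j_2$ occur only for $n=3$, and we obtain them by replacing $e_2$ with $\overline e_2$. So the range of $I$ contains all even types with $|j_2|\le\sigma$.

We start from $w=1$ and remove $\cL$ from its support in stages, correcting the error each time.

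\step{1} We construct a smooth even $\chi\ge0$, compactly supported in $\cC\setminus\cL$ and positive at $c_0$, such that for every smooth real $v$ there is a smooth real $h$ with
\begin{equation}\label{eq:solve}
I^*(\chi Ih)=I^*v,\qquad\|h\|_{C^{1/2}}\le C\|I^*v\|_{C^{3/2}}.
\end{equation}
The kernel of $I^*\chi I$ on $\R P^n$ is smooth away from the diagonal. In polar coordinates $(r,\xi)$ about $y$, it is $r^{1-n}$ times a smooth function whose value at $r=0$ is a constant multiple of $\chi(y\wedge\xi)\,\xi^{\otimes\sigma}\otimes\xi^{\otimes\sigma}$. As in \cite{SU}, it follows that $I^*\chi I$ is a pseudodifferential operator of order $-1$. Its principal symbol at $(y,\zeta)$ is a positive multiple of the form
\[ h\longmapsto|\zeta|^{-1}\int_{\xi\perp y,\zeta,\ |\xi|=1}\chi(y\wedge\xi)\,|h(\xi,\dots,\xi)|^2\,d\xi. \]

By Lemma \ref{lem:leaf} with $t=0$ and analyticity, $\cL$ meets each of these spheres of integration in a nowhere dense set. By compactness, if the set $\{\chi>0\}$ is large enough then it meets all of them. The null space of the symbol then consists of the tensors divisible by $\zeta$. This is the range of the symbol of the symmetrized covariant derivative $d$. Hence
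\[ \mathcal P=I^*\chi I+d(1+\nabla^*\nabla)^{-3/2}d^* \]
is self-adjoint and elliptic of order $-1$. Its kernel is the finite-dimensional space of smooth $h$ with $\chi Ih=0$ and $d^*h=0$. As $\{\chi>0\}$ increases to the dense set $\cC\setminus\cL$, these kernels decrease and stabilize. We can therefore fix $\chi$ so that $\ker\mathcal P\subseteq\ker I$.

Now $I^*v$ is orthogonal to $\ker\mathcal P$. By elliptic theory in H\"older spaces \cite[Chapter 13]{Tay}, the equation $\mathcal Ph=I^*v$ has a smooth solution satisfying the estimate in \eqref{eq:solve}. Since $I\circ d=0$, the two summands of $\mathcal Ph$ are orthogonal, and the second is also orthogonal to $I^*v$. So the second summand vanishes, and \eqref{eq:solve} holds.

Call $w$ \emph{balanced} if it is smooth, even, nonnegative, positive on $\supp\chi$, and satisfies $I^*(w-1)=0$. Suppose that $w$ is balanced, and that smooth even functions $0\le v_\varepsilon\le w$ vanish on $\supp\chi$ and satisfy $I^*v_\varepsilon\to0$ in $C^{3/2}$. Let $h_\varepsilon$ be given by \eqref{eq:solve}. Then, for small $\varepsilon$, the function
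\begin{equation}\label{eq:remove}
w-v_\varepsilon+\chi Ih_\varepsilon
\end{equation}
is balanced, and it equals $w-v_\varepsilon$ near $\cL$.

\step{2} Let $\mathcal F\subseteq\cL$ be the set of circles fixed by some element of $K^*$. Take smooth even functions $0\le v_\varepsilon\le1$ that equal $1$ near $\mathcal F$, are supported within distance $\varepsilon$ of $\mathcal F$, and have derivatives of order $q$ of size $O(\varepsilon^{-q})$. If $y\wedge\xi\in\supp v_\varepsilon$, then for some $\kappa\in K^*$ the point $\kappa y$ lies within $O(\varepsilon)$ of $\spn(y,\xi)$. The component of $\kappa y$ orthogonal to $y$ has length bounded below, so $\xi$ is confined to a set of measure $O(\varepsilon^{n-1})$, uniformly in $y$.

As $I^*$ commutes with $G$, we get $\|I^*v_\varepsilon\|_{C^q}=O(\varepsilon^{n-1-q})$ for $q=1,2$. By interpolation, the $C^{3/2}$ norm is $O(\varepsilon^{n-5/2})$, which tends to zero. Applying \eqref{eq:remove} to $w=1$ gives a balanced function that vanishes near $\mathcal F$.

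\step{3} Let $w$ be balanced and zero near $\mathcal F$, and fix $\kappa\in K^*$. We remove $\cL_\kappa$ from the support of $w$. The circles in $\cL_\kappa$ are those with $[c]=\spn(x,\kappa x)$ for some $x\in S^n$. If such a circle has $\kappa c\ne c$, then the map $[c]\to[c]^\perp$ induced by $\kappa$ has rank one, and $x$ spans its kernel. The singular vector for the smaller singular value of this map depends smoothly on nearby $c\in\cC$, and it provides a local left inverse to $x\mapsto c$. Hence $\cL_\kappa\setminus\mathcal F$ is an embedded submanifold of dimension $n$, and so of codimension $n-2$.

Its preimage in the unit tangent bundle of $S^n$ submerses onto $S^n$. Indeed, if $y=(\alpha+\beta\kappa)x$, then $\alpha+\beta\kappa$ is invertible, since $\kappa$ has no real eigenvalue. Assigning to $y'$ the plane spanned by $x'=(\alpha+\beta\kappa)^{-1}y'$ and $\kappa x'$ gives a smooth local section. So near each point of this preimage there are coordinates $(y,\tau,\rho)$ on the unit tangent bundle, with $y$ the base point and $\rho\in\R^{n-2}$, in which the preimage is $\{\rho=0\}$.

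Put $v_\varepsilon=w\,\psi(\dist(\cdot,\cL_\kappa)^2/\varepsilon^2)$, where $0\le\psi\le1$ is smooth, compactly supported, and equal to $1$ near $0$. This function is smooth for small $\varepsilon$. In the coordinates above, the squared distance is a positive definite quadratic form in $\rho$ whose coefficients are smooth in $(y,\tau,\rho)$. Using a partition of unity and substituting $\rho=\varepsilon\rho'$ in the integral defining $I^*$, we find that $I^*v_\varepsilon=O(\varepsilon^{n-2})$ in every $C^q$ norm.

Thus \eqref{eq:remove} gives a balanced function that vanishes near $\cL_\kappa$, as well as near the parts of $\cL$ already removed. Repeating this for each $\kappa\in K^*$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:leaf}
Let $\kappa\in K^*$, let $x,z$ be orthonormal, and let $s\ne0$ and $t,t'$ be real. There is a unit vector $u\perp x,z$ such that
\[ \kappa\big(x\wedge(su+tz)\big)\wedge\big(x\wedge(su+t'z)\big)\ne0. \]
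\end{lemma}
\begin{proof}
Suppose that the expression vanishes for every such $u$.

First let $n\ge5$, and let $\pi$ be the quotient map by the plane $\spn(x,\kappa x)$. Averaging the equations for $u$ and $-u$ gives
\[ s^2\,\pi\kappa u\wedge\pi u=-tt'\,\pi\kappa z\wedge\pi z. \]
On $\{x,z\}^\perp$ the map $\pi$ has rank at least $n-2\ge3$. If the right side were nonzero, all the vectors $\pi u$ would lie in one plane. So $\pi\kappa u\wedge\pi u=0$ for all $u$. Since $\pi$ has rank at least two, this forces $\pi\kappa=\alpha\pi$ on $\{x,z\}^\perp$ for a single real number $\alpha$. The invertible map $\kappa-\alpha$ then sends a space of dimension $n-1$ into a plane, which is impossible.

For $n=3$, identify $\R^4$ with the quaternions so that $x=1$. Write $\kappa y=pyq^{-1}$, with unit quaternions $p=p_0+\mathbf p$ and $q=q_0+\mathbf q$. Since $\pm1$ are not eigenvalues of $\kappa$, we have
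\[ \delta:=p_0^2-q_0^2=|\mathbf q|^2-|\mathbf p|^2\ne0. \]
For imaginary $v,v'$, splitting bivectors into self-dual and anti-self-dual parts shows that $\kappa(1\wedge v)\wedge(1\wedge v')$ is a fixed nonzero multiple of
\[ \tfrac12\langle pvp^{-1}-qvq^{-1},v'\rangle=\delta\langle v,v'\rangle+\langle\mathbf p,v\rangle\langle\mathbf p,v'\rangle-\langle\mathbf q,v\rangle\langle\mathbf q,v'\rangle+\langle p_0\mathbf p-q_0\mathbf q,v\times v'\rangle. \]
Take $v=su+tz$ and $v'=su+t'z$, and average over $\pm u$. This gives
\[ s^2\big(\delta+\langle\mathbf p,u\rangle^2-\langle\mathbf q,u\rangle^2\big)+tt'\big(\delta+\langle\mathbf p,z\rangle^2-\langle\mathbf q,z\rangle^2\big)=0. \]
So $\langle\mathbf p,u\rangle^2-\langle\mathbf q,u\rangle^2$ is constant on the unit circle of $\{x,z\}^\perp$. A difference of two squares of linear forms is not definite on a plane, so this constant is zero. Then $\langle\mathbf p,z\rangle^2-\langle\mathbf q,z\rangle^2=|\mathbf p|^2-|\mathbf q|^2=-\delta$, and the equation reduces to $s^2\delta=0$, a contradiction.
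\end{proof}

\section{Concluding remarks}
We have shown that the eigenmap obtained by averaging spherical harmonics over the orbits of a freely acting finite group becomes an exact isometry after a linear change of coordinates. By Theorem \ref{thm:main}, every spherical space form is therefore an embedded minimal submanifold of a sphere, whether or not it is homogeneous. Moreover, for each $K$, obstructions such as those in \cite{Es} can occur in only finitely many admissible degrees. The main step was Theorem \ref{thm:indef}, which rules out every positivity obstruction at once.

Several questions remain. First, the proof is by contradiction and gives no value for $k_0$. It would be useful to bound $k_0$ in terms of $n$ and $|K|$. Second, our embeddings use the whole eigenspace, and we do not know the smallest possible target dimension. Third, one can ask whether the theorem holds for all free finite quotients of compact irreducible symmetric spaces. The reduction in Lemma \ref{lem:dual} has a counterpart there, but Lemmas \ref{lem:spread} and \ref{lem:weight} rely on the geometry of great circles.

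\end{document}
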